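\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{{\rm TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{On the price of leading constant one for the Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how small the remainder can be in an oracle inequality with leading constant one over a H\"older class of order $\alpha\in(0,1]$, in Gaussian regression on a regular grid of $n=2^J$ points. Dalalyan, Hebiri and Lederer stated such an inequality for the total variation estimator, with a remainder of order $(\log n/n)^{2\alpha/(2\alpha+1)}$. We show that it is false for every $\alpha<1$, and that the best remainder for a deterministic tuning parameter is of exact order $n^{-2\alpha/3}$. A data-driven tuning that requires only the noise level matches the rate of an oracle tuning, and it reaches the minimax rate if and only if $\alpha>1/2$. Changing the design does not move this threshold. For $\alpha<1/2$, the Lasso with any deterministic design having polynomially many columns, however it is tuned, has a remainder of order at least $n^{-\alpha}/\sqrt{\log n}$. A Haar design attains this order, while a linear smoother does polynomially better. For the total variation estimator we also find the exact trade-off between the leading constant and the remainder.
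\end{abstract}

\section{Introduction}

Much of the prediction theory of the Lasso \cite{Tib} takes the form of oracle inequalities. They bound the loss of the estimator by a multiple of the loss of the best element of a reference class, plus a remainder. Inequalities with leading constant one, called sharp, are especially valued because they control the excess loss however badly the class is misspecified. Dalalyan, Hebiri and Lederer \cite{DHL} proved sharp inequalities that exploit the correlations of the covariates, and applied them to total variation denoising of H\"older signals. In this paper, we determine the smallest remainder that such an application can have.

We observe
\begin{equation}\label{model}
y=f^*+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2I_n),
\end{equation}
where $f^*\in\R^n$ is arbitrary. The loss is $\ell_n(u,v)=\frac1n\|u-v\|^2$, and the reference class is
$$
\cH=\big\{g\in\R^n:\ |g_i-g_j|\le Ln^{-\alpha}|i-j|^\alpha\ \text{ for all } i,j\big\},\qquad \alpha\in(0,1],\quad L>0.
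$$
When $f^*\in\cH$, the minimax rate is $r_n=n^{-2\alpha/(2\alpha+1)}$ \cite{Tsy}. For a design matrix $X\in\R^{n\times p}$ and $\lambda>0$, the Lasso and the total variation estimator (TV-estimator) are
$$
\hat\beta_\lambda\in\argmin_{\beta\in\R^p}\Big\{\frac1{2n}\|y-X\beta\|^2+\lambda\|\beta\|_1\Big\},\qquad
\hat f^{\TV}_\lambda=\argmin_{u\in\R^n}\Big\{\frac1n\|y-u\|^2+\lambda\|u\|_{\TV}\Big\},
$$
where $\|u\|_{\TV}=\sum_{i=2}^n|u_i-u_{i-1}|$. The smallest remainder with which an estimator $\hat f$ satisfies, in expectation, an oracle inequality with leading constant $1+\eps$ is its \emph{regret}
\begin{equation}\label{regret}
\cR_\eps(\hat f)=\sup_{f^*\in\R^n}\Big\{\E\,\ell_n(\hat f,f^*)-(1+\eps)\inf_{g\in\cH}\ell_n(g,f^*)\Big\}.
\end{equation}
For a family $(\hat f_\lambda)$, the \emph{oracle regret} is obtained by replacing $\ell_n(\hat f,f^*)$ with $\inf_{\lambda>0}\ell_n(\hat f_\lambda,f^*)$ inside the expectation. We write it $\cR^{\rm or}_\eps(\TV)$ for the TV-estimator and $\cR^{\rm or}_\eps(X)$ for the Lasso fit $X\hat\beta_\lambda$. It bounds from below the regret of every tuning rule, including rules that know $f^*$ and $\xi$.

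We make four contributions.
\begin{enumerate}
\item Proposition 7 of \cite{DHL} asserts a sharp inequality over $\cH$ for the TV-estimator, with remainder $r_n$ up to a logarithmic factor. Example~\ref{ex} shows that it fails by a power of $n$ for every $\alpha<1$.

\item No other deterministic $\lambda$ repairs it. By Theorem~\ref{thm:fixed}, the best sharp remainder is of order $n^{-2\alpha/3}$. This is the rate that \cite{DHL} attribute to \cite{MvdG} and set out to improve. The theorem gives the optimal remainder for every leading constant between $1$ and $3/2$.

\item Data-driven tuning does better. Theorem~\ref{thm:oracle} gives the order of the oracle regret of the TV-estimator, and a rule that attains it using $\sigma$ but not $\alpha$, $L$ or $\eps$. For $\eps=0$, this order is $r_n$ if and only if $\alpha>1/2$.

\item The threshold $1/2$ is a property of the $\ell_1$ penalty. Theorem~\ref{thm:blind} shows that for every design, and even with oracle tuning, the Lasso gains essentially nothing over the zero estimator on random dense signals of amplitude $c\sigma/\sqrt{\log(ep)}$. For $\alpha\le1/2$, Theorem~\ref{thm:best} deduces the exact order of the regret of the best design of polynomial size. For $\alpha<1/2$, a linear smoother is better by a power of $n$.
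\end{enumerate}
Table~\ref{tab} collects the rates for $\eps=0$. Our results concern misspecified signals. They do not contradict the general inequality of \cite[Theorem 4]{DHL}, nor the near-minimaxity of the TV-estimator when $f^*\in\cH$.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & $\alpha<1/2$ & $\alpha=1/2$ & $\alpha>1/2$\\
\midrule
TV, best deterministic $\lambda$ & $n^{-2\alpha/3}$ & $n^{-1/3}$ & $n^{-2\alpha/3}$\\
TV, data-driven or oracle $\lambda$ & $n^{-\alpha}$ & $n^{-1/2}\log n$ & $r_n$\\
Lasso, best design of polynomial size & $n^{-\alpha}/\sqrt{\log n}$ & $n^{-1/2}\sqrt{\log n}$ & $O(r_n)$\\
Linear smoother & $O(r_n+n^{-4\alpha/3}\log n)$ & $O(r_n)$ & $O(r_n)$\\
\bottomrule
\end{tabular}
\caption{Remainders for leading constant one. Entries without $O(\cdot)$ are exact orders.}\label{tab}
\end{table}

\subsection{Notation}
The Euclidean norm and inner product are $\|\cdot\|$ and $\ip\cdot\cdot$. The parameters $\alpha,L,\sigma$ are fixed. Except in Theorem~\ref{thm:blind} and Corollary~\ref{cor}, we assume that $n$ is a power of two. We write $u_n\lesssim v_n$ if $u_n\le Cv_n$ for all $n\ge n_0$, where $C$ and $n_0$ may depend on the fixed parameters but not on $\eps$ or $X$. We write $u_n\asymp v_n$ if also $v_n\lesssim u_n$. A negative power of $\eps=0$ is read as $+\infty$, and $\eps^0=1$.

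\subsection{Outline of the paper}
Section~\ref{sec:ex} contains the counterexample. Section~\ref{sec:tv} treats the TV-estimator and Section~\ref{sec:any} treats arbitrary designs. Earlier work is discussed in Section~\ref{sec:disc} and open questions in Section~\ref{sec:concl}. The proofs are in Section~\ref{sec:proofs}.

\section{Limits of sharp oracle inequalities: an example}\label{sec:ex}

Fix $\delta\in(0,1/2)$. Let $k$ be the smallest integer above $\{L^2n/(\sigma^2\log(n/\delta))\}^{1/(2\alpha+1)}$, and let $\lambda_n=\sigma\{\log(n/\delta)/(kn)\}^{1/2}$. Proposition 7 of \cite{DHL} asserts that for every $f^*\in\R^n$, with probability at least $1-2\delta$,
\begin{equation}\label{claim}
\ell_n(\hat f^{\TV}_{\lambda_n},f^*)\le\inf_{g\in\cH}\ell_n(g,f^*)+\frac{8\sigma^2\log(n/\delta)}n+16L^2\Big(\frac{\sigma^2\log(n/\delta)}{nL^2}\Big)^{2\alpha/(2\alpha+1)}.
\end{equation}
The penalty in \cite{DHL} is $|u_1|+\|u\|_{\TV}$. All our lower bounds for the TV-estimator hold with or without the term $|u_1|$. Our upper bounds are proved without it.

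\begin{example}\label{ex}
Let $h$ be the largest power of two not exceeding $n\lambda_n/(4\sigma)$, and let
$$
f^*_i=\sigma\cos(\pi i/h),\qquad i=1,\dots,n.
$$
\end{example}

\begin{proposition}\label{prop:ex}
Let $\alpha<1$. There is $c>0$ such that, for the signal of Example~\ref{ex},
$$
\Prob\Big(\ell_n(\hat f^{\TV}_{\lambda_n},f^*)\ge\inf_{g\in\cH}\ell_n(g,f^*)+c\,n^{-\alpha(\alpha+1)/(2\alpha+1)}\Big)\longrightarrow1\qquad(n\to\infty).
$$
Since $\alpha(\alpha+1)<2\alpha$, inequality \eqref{claim} fails with probability tending to one.
\end{proposition}

For $\alpha=1/2$, the excess loss is at least of order $n^{-3/8}$, whereas \eqref{claim} allows $(\log n/n)^{1/2}$. The TV-estimator erases the oscillation, while $\cH$ contains a copy of it with small amplitude. The gain of that copy is a cross term, so it is linear in the small amplitude rather than quadratic.

This cross term is lost in the first display of the proof of \eqref{claim} in \cite{DHL}. There, $g^*$ is the projection of $f^*$ onto $\cH$, and the bound $\|\bar f-f^*\|^2\le\|g^*-f^*\|^2+\|\bar f-g^*\|^2$ is used for $\bar f\in\cH$. Convexity gives this inequality in the opposite direction.

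\section{Exact rates for the total variation penalty}\label{sec:tv}

One may try to repair \eqref{claim} by changing $\lambda$ or by enlarging the leading constant. Our first theorem says exactly what these two changes can achieve.

\begin{theorem}\label{thm:fixed}
For every $\alpha\in(0,1]$, uniformly in $\eps\in[0,1/2]$,
$$
\inf_{\lambda>0}\cR_\eps(\hat f^{\TV}_\lambda)\asymp\varphi_n(\eps):=\min\big\{n^{-2\alpha/3},\ \eps^{-(1-\alpha)/(2\alpha+1)}r_n\big\},
$$
where the infimum is over deterministic values of $\lambda$.
\end{theorem}

For any fixed leading constant above one, the remainder is therefore $r_n$, with no logarithm. For leading constant one, it is $r_n$ only in the Lipschitz case. The least favorable signals are again cosines, now with an amplitude that may grow with $n$.

A third possibility is to let $\lambda$ depend on the data. For a constant $K>0$, define
\begin{equation}\label{rule}
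\hat\lambda\in\argmin_{\lambda\in(0,\infty]}\Big\{\frac1n\|y-\hat f^{\TV}_\lambda\|^2+\lambda\|\hat f^{\TV}_\lambda\|_{\TV}+\frac{K\sigma^4}{(n\lambda)^2}\Big\}.
\end{equation}
Here $\lambda=\infty$ stands for the constant fit, for which the last two terms are zero. This rule amounts to penalizing by $\|u\|_{\TV}^{2/3}$. Such fractional powers were used for adaptation by van de Geer \cite{vdG01}. Although the penalty is not convex, it yields a sharp inequality.

\begin{proposition}\label{prop:adapt}
There are universal constants $K_0,C$ with the following property. If $K\ge K_0$, then for all $f^*\in\R^n$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$
\ell_n(\hat f^{\TV}_{\hat\lambda},f^*)\le\min_{u\in\R^n}\Big\{\ell_n(u,f^*)+4K^{1/3}\Big(\frac{\sigma^2\|u\|_{\TV}}n\Big)^{2/3}\Big\}+\frac{C\sigma^2\log(e/\delta)}n .
$$
\end{proposition}

The next theorem shows that no tuning rule improves on \eqref{rule} over any H\"older class by more than a constant factor.

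\begin{theorem}\label{thm:oracle}
Let $K=K_0$. For every $\alpha\in(0,1]$, uniformly in $\eps\in[0,1/2]$,
$$
\cR_\eps(\hat f^{\TV}_{\hat\lambda})\asymp\cR^{\rm or}_\eps(\TV)\asymp\psi_n(\eps):=
\begin{cases}
\min\{n^{-\alpha},\ \eps^{-(1-2\alpha)/(2\alpha+1)}r_n\},&\alpha<1/2,\\
n^{-1/2}\log\min\{n,1/\eps\},&\alpha=1/2,\\
r_n,&\alpha>1/2.
\end{cases}
$$
\end{theorem}

For $\alpha>1/2$, this recovers in expectation the conclusion sought in \cite{DHL}, without the logarithm and without knowledge of $\alpha$ or $L$. For $\alpha<1/2$, that conclusion is out of reach of every tuning rule. The lower bound uses only signals bounded by $\sigma$.

\section{Lower bounds for arbitrary design matrices}\label{sec:any}

The TV-estimator is a Lasso whose covariates are step functions, and one might blame this choice. We now let the statistician choose any deterministic design, with full knowledge of $\alpha$, $L$ and $\sigma$. The columns need not be normalized, so positive weights in the penalty are allowed.

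\begin{theorem}\label{thm:blind}
There are universal constants $c_0,C>0$ such that the following holds for all $n,p\ge1$ and all $X\in\R^{n\times p}$. Let $A^2=c_0\sigma^2/\log(ep)$ and $f^*=A\zeta$, where $\zeta\sim\mathcal N(0,I_n)$ is independent of $\xi$. Then
\begin{equation}\label{blind}
\E\inf_{\lambda>0}\|X\hat\beta_\lambda-f^*\|^2\ge\E\|f^*\|^2-C\sigma^2.
\end{equation}
Consequently, for every nonempty set $\mathcal G\subset\R^n$,
\begin{equation}\label{width}
\sup_{f^*\in\R^n}\Big\{\E\inf_{\lambda>0}\|X\hat\beta_\lambda-f^*\|^2-\inf_{g\in\mathcal G}\|g-f^*\|^2\Big\}\ge\E\sup_{g\in\mathcal G}\big\{2A\ip\zeta g-\|g\|^2\big\}-C\sigma^2.
\end{equation}
\end{theorem}

The norms in \eqref{blind} are not divided by $n$. The best point of the whole Lasso path thus improves on the zero estimator by at most $C\sigma^2$, whereas a suitable multiple of $y$ improves on it by an amount of order $n\sigma^2/\log^2(ep)$.

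The class $\cH$ contains the vector with entries $g_i=\frac12Ln^{-\alpha}\operatorname{sign}(\zeta_i)$. Inserting it in \eqref{width} gives the following bound.

\begin{corollary}\label{cor}
For universal constants $c,C>0$ and every $X\in\R^{n\times p}$,
$$
\cR^{\rm or}_0(X)\ge\frac{c\,\sigma Ln^{-\alpha}}{\sqrt{\log(ep)}}-\frac{L^2n^{-2\alpha}}4-\frac{C\sigma^2}n .
$$
\end{corollary}

For $\alpha<1/2$, a sharp inequality with remainder $O(r_n)$ therefore requires
$$
\log(ep)\gtrsim n^{2\alpha(1-2\alpha)/(2\alpha+1)}.
$$
Among designs of polynomial size, the lower bound is attained, including its logarithmic factor.

\begin{theorem}\label{thm:best}
Let $\chi_n=n^{-\alpha}/\sqrt{\log n}$ if $\alpha<1/2$, $\chi_n=\sqrt{(\log n)/n}$ if $\alpha=1/2$, and $\chi_n=r_n$ if $\alpha>1/2$.
\begin{enumerate}
\item[(i)] Let $\alpha\le1/2$ and fix $b\ge1$. Then $\cR^{\rm or}_0(X)\gtrsim\chi_n$, uniformly over all $X$ with $p\le n^b$ columns.
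\item[(ii)] For every $\alpha\in(0,1]$, there are an $n\times n$ design of rescaled Haar vectors and a deterministic $\lambda$ such that $\cR_0(X\hat\beta_\lambda)\lesssim\chi_n$.
\end{enumerate}
\end{theorem}

An elementary benchmark shows that these lower bounds are due to the Lasso and not to the estimation problem.

\begin{proposition}\label{prop:lin}
For every $\alpha\in(0,1]$, some linear estimator satisfies $\cR_0(\hat f)\lesssim r_n+n^{-4\alpha/3}\log n$.
\end{proposition}

In particular, for $1/4<\alpha\le1/2$ a linear estimator satisfies a sharp inequality at the minimax rate, and no Lasso of polynomial size does.

The reason is a constraint on degrees of freedom. On a weak dense signal, an estimator gains roughly $2A^2$ per degree of freedom and pays its risk under pure noise. The estimator $wy$ has $wn$ degrees of freedom and null risk $w^2n\sigma^2$, so the gain prevails for small $w$. For the Lasso we show that, up to an additive constant, each degree of freedom costs at least $\sigma^2/(5\log(ep))$ in null risk, whatever the design.

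\section{Discussion}\label{sec:disc}

\subsection{Relation to earlier lower bounds for the Lasso}
The example in \cite[Section 4]{DHL} exhibits a design on which the Lasso has a slow rate for every $\lambda$. Zhang, Wainwright and Jordan \cite{ZWJ} construct a design that defeats all coordinate-separable convex penalties, and Pathak and Ma \cite{PM} study suboptimality on ill-conditioned designs. In these works an adversary chooses the design. Bellec \cite{Bel} and van de Geer \cite{vdG18} give lower bounds for a given design, in terms of compatibility constants, for signals in the linear model. Theorem~\ref{thm:blind} involves no characteristic of the design other than $p$, so it also applies to the most favorable one. It bears on the question, raised at the end of \cite{vdG18}, of how the Lasso behaves without sparsity.

The quantity $D_\xi$ in our proofs is the noise barrier of \cite{Bel}. Lemma~\ref{lem:det}(c) is a variant of \cite[Theorem 4]{DHL}. We also use the degrees of freedom formula of \cite{TT}.

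\subsection{Relation to earlier work on regret and on total variation}
For random design, Rakhlin, Sridharan and Tsybakov \cite{RST} show that minimax regret and minimax risk can differ once the entropy exponent exceeds two, which corresponds to $\alpha<1/2$. Their upper bound then corresponds to $n^{-\alpha}$. Their gap concerns all estimators, whereas Proposition~\ref{prop:lin} shows that model \eqref{model} has no such gap for $\alpha>1/4$. Regret in model \eqref{model} is studied for monotone and convex sequences in \cite{BT}.

For well-specified signals, rates without logarithms for the TV-estimator go back to \cite{MvdG}. The upper bound in Lemma~\ref{lem:null} is of that kind, and we include a short proof. Pointwise bounds under local H\"older conditions are in \cite{Cha}.

H\"utter and Rigollet \cite[Proposition 19]{HR} state an analogue of \eqref{claim} on $d$-dimensional grids with $n$ points, with remainder $n^{-2\alpha/(d\alpha+d)}$ up to logarithms. The same obstruction arises there, at least for large tuning parameters. Take a grid of even side and let $s$ be the $\pm1$ checkerboard. A perfect matching gives $\ip su\le\|u\|_{\TV}$. Suppose that $n\lambda\ge4\sigma$, and consider the event that the estimator with parameter $\lambda/4$ fits a constant to $\xi$. On this event, Lemma~\ref{lem:det}(d) with $f^*=\sigma s$, together with the competitor $\frac12Ln^{-\alpha/d}s$, gives an excess loss of at least
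$$
\sigma Ln^{-\alpha/d}-\tfrac14L^2n^{-2\alpha/d}-\bar\xi^{\,2},
$$
where $\bar\xi$ is the average of the noise. For $\alpha<1$, this is of larger order than the stated remainder.

\section{Conclusions}\label{sec:concl}

Over H\"older classes, leading constant one can cost the Lasso a power of $n$. For the TV-estimator with deterministic tuning this happens whenever $\alpha<1$. With the best tuning and the best design of polynomial size, it happens exactly when $\alpha<1/2$.

Two questions remain open. We do not know whether the dependence on $p$ in Corollary~\ref{cor} is exact for superpolynomial $p$. Moreover, Theorem~\ref{thm:blind} allows only one data-dependent parameter. It does not cover procedures that learn the weights or the covariates from $y$, and it would be useful to know how many learned weights are needed to escape it.

\section{Proofs}\label{sec:proofs}

Dividing $y$ and $L$ by $\sigma$, we assume that $\sigma=1$, and we write $f$ for $f^*$. The letters $c,C$ denote positive constants that may change from line to line. They are universal, except where the class $\cH$ is involved.

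\subsection{Auxiliary results}
Let $B\subset\R^n$ be a nonempty closed convex symmetric set, and let $N(u)=\sup_{v\in B}\ip vu$. For $\tau>0$, put
$$
P_\tau z=\argmin_u\big\{\tfrac12\|z-u\|^2+\tau N(u)\big\},\qquad D_z(\tau)=\|P_\tau z\|.
$$
By Moreau's decomposition, $z-P_\tau z$ is the projection of $z$ onto $\tau B$, and $\ip{z-P_\tau z}{P_\tau z}=\tau N(P_\tau z)$. Thus $D_z(\tau)$ is the distance from $z$ to $\tau B$. It is nonincreasing in $\tau$ and $1$-Lipschitz in $z$, and it satisfies
\begin{equation}\label{subadd}
D_{z\pm z'}(\tau+\tau')\le D_z(\tau)+D_{z'}(\tau').
\end{equation}
The Lasso fit is $P_{n\lambda}y$ with $B=\{v:\|X^\top v\|_\infty\le1\}$. The TV-estimator is $P_{n\lambda/2}\,y$ with $N$ equal to the penalty. For either version of that penalty, summation by parts shows that $B$ contains every vector whose entries sum to zero and whose partial sums lie in $[-1,1]$.

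\begin{lemma}\label{lem:det}
For all vectors $z,u,f,\xi$ and all $0<s<\tau$, the following hold.
\begin{enumerate}
\item[(a)] $\ip zu\le\tau N(u)+D_z(\tau)\|u\|$, with equality for $u=P_\tau z$.
\item[(b)] $(\tau-s)N(P_\tau z)\le D_z(s)D_z(\tau)$, and
$$\|P_sz-P_\tau z\|^2\le D_z(s)^2-D_z(\tau)^2\le2(\tau-s)N(P_sz).$$
\item[(c)] $\|P_\tau(f+\xi)-f\|^2\le\|u-f\|^2+4\tau N(u)+D_\xi(\tau)^2$.
\item[(d)] If $f\in(\tau/2)B$, then $\|P_\tau(f+\xi)-f\|^2\ge\|f\|^2-D_\xi(\tau/4)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Claim (a) follows from the decomposition $z=(z-P_\tau z)+P_\tau z$.

For (b), apply (a) at the two levels $s$ and $\tau$, first to $u=P_\tau z$ and then to $u=P_sz$. This gives
\begin{align*}
\tau N(P_\tau z)+D_z(\tau)^2&\le sN(P_\tau z)+D_z(s)D_z(\tau),\\
sN(P_sz)+D_z(s)^2&\le\tau N(P_sz)+\tfrac12D_z(s)^2+\tfrac12D_z(\tau)^2,
\end{align*}
which are the first and last inequalities. The middle one is the Pythagorean inequality for the projection onto $\tau B$, a set that contains $z-P_sz$.

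For (c) and (d), let $y=f+\xi$ and $\hat f=P_\tau y$. Since $\ip{y-\hat f}{u-\hat f}\le\tau N(u)-\tau N(\hat f)$, claim (a) gives
$$
2\ip{\hat f-f}{\hat f-u}\le2\ip\xi{\hat f-u}+2\tau N(u)-2\tau N(\hat f)\le4\tau N(u)+D_\xi(\tau)^2+\|\hat f-u\|^2 .
$$
The left side equals $\|\hat f-f\|^2+\|\hat f-u\|^2-\|u-f\|^2$, which proves (c).

If $f\in(\tau/2)B$, then (a) gives
$$
\tau N(\hat f)+\|\hat f\|^2=\ip{f+\xi}{\hat f}\le\tfrac34\tau N(\hat f)+D_\xi(\tau/4)\|\hat f\|.
$$
Hence $2\ip f{\hat f}\le\tau N(\hat f)\le D_\xi(\tau/4)^2$, which proves (d).
\end{proof}

\begin{lemma}\label{lem:unif}
Let $\xi\sim\mathcal N(0,I_n)$ and $F(\tau)=1+\E D_\xi(\tau)^2$. There is a function $Z\ge2$ of $\xi$, with $\Prob(Z>2+t)\le Ce^{-t^2/2}$ for all $t>0$, such that
$$
\tfrac14\sqrt{F(\tau)}-Z\le D_\xi(\tau)\le3\sqrt{F(\tau)}+Z\qquad\text{for all }\tau>0.
$$
\end{lemma}

\begin{proof}
For $j\ge0$, consider the interval $I_j=\{\tau:4^j\le F(\tau)<4^{j+1}\}$. If it is not empty, let $D_j^+$ and $D_j^-$ be the supremum and the infimum of $D_\xi$ on $I_j$. Both are $1$-Lipschitz in $\xi$. By monotonicity in $\tau$ and dominated convergence, their second moments lie in $[4^j-1,4^{j+1}]$. Their variances are at most one, so their means lie in $[2^j-2,2^{j+1}]$. The stated inequalities therefore hold with
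$$
Z=2+\max_{j,\pm}\big(|D_j^\pm-\E D_j^\pm|-2^{j-1}\big)_+ .
$$
Gaussian concentration gives $\Prob(Z>2+t)\le\sum_j4\exp\{-(t+2^{j-1})^2/2\}\le Ce^{-t^2/2}$.
\end{proof}

From now on, $h$ ranges over the powers of two, which we call scales. Let $\Pi_h$ be the orthogonal projector that averages over consecutive blocks of length $h$. For $h\le n/2$ and $l\le n/(2h)$, the Haar vector $e_{h,l}$ takes the values $\pm(2h)^{-1/2}$ on the two halves of the $l$th block of length $2h$, and vanishes elsewhere. Together with the normalized constant vector, these vectors form an orthonormal basis.

\begin{lemma}\label{lem:null}
Let $\mu(\tau)=\sqrt n/\max(1,\tau)$. For either version of the TV penalty,
$$c\{1+\mu(\tau)^2\}\le F(\tau)\le C\{1+\mu(\tau)^2\}.$$
\end{lemma}

\begin{proof}
For $\tau<1$, the upper bound follows from $D_\xi(\tau)\le\|\xi\|$. Let $\tau\ge1$ and $t_h=\frac15(\tau^2/h)^{1/4}$. Define $v$ by keeping only the Haar coefficients of $\xi$ at scales $h\le\tau^2$, clipped to $[-t_h,t_h]$. The partial sums of $e_{h,l}$ are bounded by $\sqrt{h/2}$ and vanish outside its support. Those of $v$ are therefore bounded by $\sum_{h\le\tau^2}t_h\sqrt{h/2}\le\tau$, so $v\in\tau B$. Since $\E(|\xi_1|-t)_+^2\le t^{-8}\E\xi_1^{10}$,
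$$
\E D_\xi(\tau)^2\le\E\|\xi-v\|^2\le1+\sum_{h>\tau^2}\frac n{2h}+C\sum_{h\le\tau^2}\frac nh\cdot\frac{h^2}{\tau^4}\le1+\frac{Cn}{\tau^2}.
$$

For the lower bound, take the scale $h$ with $16\le h/\max(1,\tau)^2<32$. If $h>n$, then $\mu(\tau)^2<32$, and the bound follows from $F\ge1$. Otherwise let $u=\Pi_h\xi$. Its penalty is at most twice the sum of the absolute values of its $n/h$ block values, so $N(u)\le2\sqrt n\|u\|/h$. Lemma~\ref{lem:det}(a) gives
$$
D_\xi(\tau)\ge\|u\|-2\tau\sqrt n/h\ge\|u\|-\tfrac12\sqrt{n/h}.
$$
As $\E\|u\|\ge\sqrt{2/\pi}\sqrt{n/h}$, we obtain $\E D_\xi(\tau)\ge\frac14\sqrt{n/h}\ge c\mu(\tau)$.
\end{proof}

We next introduce the amplitude and the signal-to-noise ratio of $\cH$ at scale $h$:
$$
a_h=(h/n)^\alpha,\qquad x_h=\sqrt h\,a_h .
$$
For $\eta\in[0,1]$, let $h(\eta)$ be the largest scale with $x_h\le\eta$, and let $h(\eta)=1$ if there is none. Then
\begin{equation}\label{scales}
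h(\eta)\asymp\max\{1,(\eta n^\alpha)^{2/(2\alpha+1)}\},\qquad x_{h(\eta)}>2^{-3/2}\eta,\qquad x_{h(\eta)}\le\eta\ \text{ if }h(\eta)>1 .
\end{equation}
Put $H=h(1)$. Thus $1/H\asymp r_n$, and $x_h\le1$ for $h\le H$.

For $g\in\cH$, write $g_h=\Pi_hg$ and $d_h=g_h-g_{2h}$. The averages of $g$ over adjacent blocks of length $h$ differ by at most $La_h$. Hence
\begin{equation}\label{approx}
\|g-g_h\|_\infty\le La_h,\quad\|d_h\|_\infty\le La_h,\quad\|g_h\|_{\TV}\le\frac{Lna_h}h,\quad\|d_h\|_{\TV}\le\frac{2Lna_h}h .
\end{equation}
Moreover $g_1=g$, and for $\eps\in(0,1/2]$,
\begin{equation}\label{young}
\|g_h-f\|^2\le(1+\eps)\|g-f\|^2+2nL^2a_h^2/\eps .
\end{equation}

For the lower bounds we use the cosines $w_h=(\cos(\pi i/h))_{i\le n}$, $h\le n/2$. They are orthogonal, with $n/2\le\|w_h\|^2\le n$. Each sums to zero over its period $2h$, so its partial sums are bounded by $h$. Thus $w_h\in hB$ for the TV penalty.

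\begin{lemma}\label{lem:test}
There is $\kappa\in(0,1]$, depending on $\alpha$ and $L$, with the following properties. Let $S$ be a set of scales $h\le n/2$, with $|S|=1$ if $\alpha=1$.
\begin{enumerate}
\item[(a)] If the vectors $v_h$ satisfy $|v_{h,i}-v_{h,j}|\le4\min(1,|i-j|/h)$, then $\kappa\sum_{h\in S}a_hv_h\in\cH$.
\item[(b)] Let $\eps\in[0,1/2]$ and $f=\sum_{h\in S}A_hw_h$, where $A_h\ge0$ and $2\eps A_h\le\kappa a_h$. Then
$$
\|f\|^2-(1+\eps)\inf_{g\in\cH}\|g-f\|^2\ge\frac n4\sum_{h\in S}A_h\min(A_h,\kappa a_h).
$$
\end{enumerate}
\end{lemma}

\begin{proof}
For $d\ge1$, each term $h^\alpha\min(1,d/h)$ is at most $d^\alpha$. If $\alpha<1$, these terms decay geometrically on both sides of $h=d$, so their sum is at most $C_\alpha d^\alpha$. This gives (a).

For (b), let $b_h=\min(A_h,\kappa a_h)$. Then $g=\sum_{h\in S}b_hw_h$ lies in $\cH$ by (a). We have $(A_h-b_h)^2\le A_h^2-A_hb_h$ and $\eps A_h\le b_h/2$. Hence $A_h^2-(1+\eps)(A_h-b_h)^2\ge A_hb_h/2$, and we conclude by orthogonality.
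\end{proof}

\subsection{Proofs for the total variation penalty}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
Here $\tau=n\lambda_n/2\gtrsim n^{\alpha/(2\alpha+1)}$ and $\tau/4<h\le\tau/2$, so $f=w_h\in(\tau/2)B$. Lemmas~\ref{lem:det}(d) and~\ref{lem:test}(b), with $\eps=0$, give
$$
\ell_n(P_\tau y,f)-\inf_{g\in\cH}\ell_n(g,f)\ge\frac{\kappa a_h}4-\frac{D_\xi(\tau/4)^2}n .
$$
We have $a_h\gtrsim n^{-\alpha(\alpha+1)/(2\alpha+1)}$. By Lemma~\ref{lem:null}, the last term has expectation $O(r_n)$, which is $o(a_h)$ because $\alpha<1$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $k=h(\eps^{3/4})\le H$, $\tau_0=(k/a_k)^{1/3}\ge1$, and
$$
\varphi=\tau_0^{-2}=x_k^{2/3}/k=k^{-2(1-\alpha)/3}n^{-2\alpha/3}.
$$
By \eqref{scales}, $\varphi\asymp\varphi_n(\eps)\gtrsim r_n$. In particular, $n\varphi\to\infty$ uniformly in $\eps$.

\emph{Upper bound.} Let $g\in\cH$, and apply Lemma~\ref{lem:det}(c) with $\tau=\tau_0$ and $u=g_k$. By \eqref{approx} and Lemma~\ref{lem:null},
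$$
\E\|P_{\tau_0}y-f\|^2\le\|g_k-f\|^2+4Ln\varphi+C(1+n\varphi).
$$
If $k=1$, then $g_k=g$ and we are done. Otherwise $x_k^{4/3}\le\eps$, so $a_k^2/\eps=x_k^2/(k\eps)\le\varphi$, and \eqref{young} gives the result.

\emph{Lower bound.} Let $M\ge4$ be a constant to be chosen. If $\tau\le M\tau_0$, take $f=0$. By Lemma~\ref{lem:null}, the regret is at least $(F(\tau)-1)/n\ge c\varphi/M^2-1/n$.

If $\tau>M\tau_0$, take $f=Aw_k$ with
$$
A=\frac{\kappa\tau_0}{8k}=\frac{\kappa a_k}{8x_k^{4/3}} .
$$
Then $f\in(\tau/2)B$. Since $\eps/4<x_k^{4/3}\le1$, we have $2\eps A\le\kappa a_k$ and $\min(A,\kappa a_k)\ge\kappa a_k/8$. By Lemmas~\ref{lem:det}(d), \ref{lem:test}(b) and~\ref{lem:null}, the regret is at least
$$
\frac{\kappa^2\varphi}{256}-\frac{C\varphi}{M^2}-\frac Cn .
$$
For $M$ large enough, both cases give a regret $\gtrsim\varphi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:adapt}]
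For $M>0$ and $V\ge0$, we have $\inf_{\tau>0}\{2\tau V+M/\tau^2\}=3(MV^2)^{1/3}$. Multiply \eqref{rule} by $n$, set $\tau=n\lambda/2$, and exchange the minimizations over $\tau$ and $u$. This shows that $\tilde f=\hat f^{\TV}_{\hat\lambda}$ minimizes
$$
\|y-u\|^2+\operatorname{pen}(u),\qquad\operatorname{pen}(u)=3\big(Kn\|u\|_{\TV}^2/4\big)^{1/3}.
$$
The penalty is even and subadditive. Fix $u$ and let $v=\tilde f-u$. We compare $\tilde f$ first with $u$, and then with $(\tilde f+u)/2$, whose penalty is at most $\operatorname{pen}(\tilde f)+\operatorname{pen}(u)$. This gives
\begin{align*}
\|y-\tilde f\|^2+\operatorname{pen}(\tilde f)&\le\|y-u\|^2+\operatorname{pen}(u),\\
\|y-\tilde f\|^2+\tfrac12\|v\|^2&\le\|y-u\|^2+2\operatorname{pen}(u).
\end{align*}
Averaging the two inequalities and using $\operatorname{pen}(\tilde f)\ge\operatorname{pen}(v)-\operatorname{pen}(u)$, we find
$$
\|\tilde f-f\|^2\le\|u-f\|^2+2\operatorname{pen}(u)+\big\{2\ip\xi v-\tfrac14\|v\|^2-\tfrac12\operatorname{pen}(v)\big\}.
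$$
By Lemmas~\ref{lem:unif} and~\ref{lem:null}, $D_\xi(\tau)^2\le C_0(n/\tau^2+Z^2)$ for all $\tau$, with $C_0$ universal. Lemma~\ref{lem:det}(a) then yields
$$
2\ip\xi v-\tfrac14\|v\|^2\le\inf_{\tau>0}\big\{2\tau\|v\|_{\TV}+4D_\xi(\tau)^2\big\}\le3\big(4C_0n\|v\|_{\TV}^2\big)^{1/3}+4C_0Z^2 .
$$
If $K\ge K_0=128C_0$, the first term on the right is at most $\frac12\operatorname{pen}(v)$. Therefore
\begin{equation}\label{sharp}
\|\tilde f-f\|^2\le\min_u\big\{\|u-f\|^2+2\operatorname{pen}(u)\big\}+4C_0Z^2,
\end{equation}
and the tail bound for $Z$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Let $m=h(\eps)$ and
$$
\Psi=\sum_{m\le h\le H}\frac{x_h}h=n^{-\alpha}\sum_{m\le h\le H}h^{\alpha-1/2}.
$$
By \eqref{scales}, $\Psi\asymp\psi_n(\eps)$ and $\Psi\ge1/(3H)$. The constant fit equals $\hat f^{\TV}_\lambda$ for all large $\lambda$, so $\cR^{\rm or}_\eps(\TV)\le\cR_\eps(\hat f^{\TV}_{\hat\lambda})$. It suffices to bound the latter from above and the former from below.

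\emph{Upper bound.} Let $g\in\cH$ and $r=f-g_m$. Write the minimum in \eqref{sharp} as $\|r\|^2+\Delta$. For $m\le h\le H$ and $\theta\in\{0,1\}$, consider the candidate
$$
u=g_h+\theta\,d_h/x_h .
$$
By \eqref{approx} and $x_h\le1$, we have $\|u\|_{\TV}\le3Lnh^{-3/2}$ and $\|u-g_m\|_\infty\le3Lh^{-1/2}$. Hence $\|u-g_m\|^2+2\operatorname{pen}(u)\le C_1n/h$, with $C_1$ depending only on $L$. Expanding $\|u-f\|^2$ around $g_m$, we obtain
\begin{equation}\label{delta}
\Delta\le2S_h-\frac{2\theta\ip r{d_h}}{x_h}+\frac{C_1n}h,\qquad S_h=\ip r{g_m-g_h}=\sum_{m\le h'<h}\ip r{d_{h'}}.
\end{equation}
Let $h^*$ be the first scale in $[m,H)$ at which $\ip r{d_h}>C_1nx_h/h$, and let $h^*=H$ if there is none. Then $S_{h^*}\le C_1n\Psi$. If $h^*<H$, then \eqref{delta} with $h=h^*$ and $\theta=1$ gives $\Delta\le2S_{h^*}$. If $h^*=H$, then $\theta=0$ gives $\Delta\le2S_H+C_1n/H$. In both cases, $\Delta\le5C_1n\Psi$.

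If $m=1$, then $r=f-g$. Otherwise $x_m\le\eps$, so $a_m^2/\eps\le x_m/m\le\Psi$, and \eqref{young} gives $\|r\|^2\le(1+\eps)\|f-g\|^2+2L^2n\Psi$. Taking expectations in \eqref{sharp} proves the upper bound.

\emph{Lower bound.} Let $S$ be the set of scales in $[m,H]$ if $\alpha\le1/2$, and let $S=\{H\}$ otherwise. Then $\sum_{h\in S}x_h/h\asymp\Psi$. For a small constant $t\le\min(1/16,\kappa/6)$, take
$$
f=t\sum_{h\in S}h^{-1/2}w_h .
$$
For $h\in S$, we have $\eps<3x_h$ and $x_h\le1$. Lemma~\ref{lem:test}(b) therefore applies and gives
\begin{equation}\label{gain}
\|f\|^2-(1+\eps)\inf_{g\in\cH}\|g-f\|^2\ge\frac{t^2n}4\sum_{h\in S}\frac{x_h}h .
\end{equation}

It remains to show that no $\tau$ does much better than the zero estimator. Fix $\tau>0$, and write $\mu=\mu(\tau)$, $\hat f=P_\tau y$ and $D=\|\hat f\|$. The terms of $f$ with $h\le\tau^2$ sum to an element of $4t\tau B$. The other terms sum to a vector of norm at most $2t\mu$. Thus
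$$
D_f(\tau/4)\le D_f(4t\tau)\le2t\mu .
$$
By \eqref{subadd} and Lemmas~\ref{lem:unif} and~\ref{lem:null}, for $t$ small enough,
$$
D_y(\tau/2)\le D_\xi(\tau/4)+2t\mu\le C(\mu+Z),\qquad D\ge D_\xi(5\tau/4)-2t\mu\ge c\mu-Z .
$$
Lemma~\ref{lem:det}(b) gives $\tau N(\hat f)\le2D_y(\tau/2)D$. Combining these bounds with Lemma~\ref{lem:det}(a), we get
$$
\ip f{\hat f}\le4t\tau N(\hat f)+2t\mu D\le C_2t(D+Z)D,
$$
with $C_2$ universal. If $t\le1/(4C_2)$, it follows that
$$
\|\hat f-f\|^2-\|f\|^2\ge\tfrac12(D^2-ZD)\ge-Z^2/8
$$
simultaneously for all $\tau$. Since $\E Z^2\le C$ and $n\Psi\to\infty$ uniformly in $\eps$, this and \eqref{gain} prove the lower bound.
\end{proof}

\subsection{Proofs for arbitrary designs}

\begin{proof}[Proof of Theorem~\ref{thm:blind}]
Let $B=\{v:\|X^\top v\|_\infty\le1\}$, $\Lambda=\log(ep)$ and $z\sim\mathcal N(0,I_n)$. We take $c_0\le1$.

\emph{Step 1: degrees of freedom are bounded by the null risk.} Fix $\tau$, and let $\hat V$ be the span of the active columns of a Lasso solution for the response $z$. Then $P_\tau z\in\hat V$. By \cite[Theorem 2]{TT}, which holds for every design, $\E\ip z{P_\tau z}=\E\dim\hat V$. Put
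$$
W=\max_V\big(\|\Pi_Vz\|^2-5\Lambda\dim V\big)_+,
$$
where $V$ ranges over the subspaces spanned by columns of $X$, and $\Pi_V$ is the projector onto $V$. At most $p^k$ of these subspaces have dimension $k$. The bound $\Prob(\chi_k^2>2k+3t)\le e^{-t}$ \cite[Lemma 1]{LM}, with $t=k\Lambda+s$, gives $\Prob(W>3s)\le\sum_{k\ge1}e^{-k-s}\le e^{-s}$. Hence $\E W\le3$. Moreover,
$$
\ip z{P_\tau z}\le\|\Pi_{\hat V}z\|D_z(\tau)\le\frac{\dim\hat V}2+\frac W{10\Lambda}+\frac{5\Lambda}2D_z(\tau)^2 .
$$
Taking expectations and using Lemma~\ref{lem:det}(a), we obtain
\begin{equation}\label{df}
\E\,\tau N(P_\tau z)\le\E\ip z{P_\tau z}\le1+5\Lambda\,\E D_z(\tau)^2\le5\Lambda F(\tau).
\end{equation}

\emph{Step 2: the same bound holds along the whole path.} Let $q=1+1/(20\Lambda)$. The last inequality of Lemma~\ref{lem:det}(b) and \eqref{df} give
$$
F(s)-F(qs)\le10\Lambda(q-1)F(s)=F(s)/2 .
$$
Hence $F(\tau/q)\le2F(\tau)$ for all $\tau$. The first inequality of Lemma~\ref{lem:det}(b), with $s=\tau/q$, gives $\tau N(P_\tau z)\le21\Lambda D_z(\tau/q)D_z(\tau)$. Now apply Lemma~\ref{lem:unif} to $z$. Its upper bound, and then its lower bound, show that simultaneously for all $\tau>0$,
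\begin{equation}\label{path}
\ip z{P_\tau z}=\tau N(P_\tau z)+D_z(\tau)^2\le C\Lambda\{F(\tau)+Z^2\}\le C_3\Lambda\{D_z(\tau)^2+Z^2\},
\end{equation}
where $C_3$ is universal.

\emph{Step 3: knowing the signal does not help to choose $\lambda$.} Take $z=y/\sqrt{1+A^2}$, which is standard Gaussian. Then
$$
f=\frac{A^2z+A\zeta'}{\sqrt{1+A^2}},
$$
where $\zeta'\sim\mathcal N(0,I_n)$ is independent of $z$. By homogeneity, the Lasso fits of $y$ are the vectors $\hat f=\sqrt{1+A^2}\,P_\tau z$ with $\tau>0$. For each of them,
$$
\|f\|^2-\|\hat f-f\|^2\le\big\{2A^2\ip z{P_\tau z}-\tfrac12D_z(\tau)^2\big\}+\big\{2A\ip{\zeta'}{P_\tau z}-\tfrac12D_z(\tau)^2\big\}.
$$
If $c_0\le1/(4C_3)$, then by \eqref{path} the first bracket is at most $Z^2/2$ for all $\tau$.

For the second bracket we use the Sudakov--Fernique inequality \cite[Theorem 2.2.3]{AT}. It states that, of two Gaussian processes with equal means, the one whose increments have larger variances has the larger expected supremum. Given $z$, the second bracket is a Gaussian process in $\tau$. Let $(U_t)$ be a standard Brownian motion. By the middle inequality of Lemma~\ref{lem:det}(b), the increments of the bracket are dominated by those of $2AU_t-t/2$ at the times $t=D_z(\tau)^2$. Its expected supremum is therefore at most
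$$
\E\sup_{t\ge0}\,(2AU_t-t/2)=4A^2\le4 .
$$
This proves \eqref{blind}.

To obtain \eqref{width}, bound the supremum over $f$ from below by the average over $f=A\zeta$, and use the identity $\|f\|^2-\|g-f\|^2=2A\ip\zeta g-\|g\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:best}]
(i) For $\alpha<1/2$, the claim follows from Corollary~\ref{cor}. Let $\alpha=1/2$. For each scale $2\le h\le n^{1/4}$, let $u_{h,l}$ have entries $|\sin(\pi i/h)|$ on the $l$th block of length $h$ and vanish elsewhere. Then $\|u_{h,l}\|^2=h/2$. Put
$$
v_h=\sum_l\operatorname{sign}\big(\ip\zeta{u_{h,l}}\big)u_{h,l},\qquad g=\kappa\sum_{2\le h\le n^{1/4}}a_hv_h .
$$
The vector $v_h$ is bounded by one and is $(\pi/h)$-Lipschitz in $i$, so $g\in\cH$ by Lemma~\ref{lem:test}(a). Since $\E\ip\zeta{v_h}=n/\sqrt{\pi h}$, we have $\E\ip\zeta g\gtrsim\sqrt n\log n$. Also, $\|g\|^2\le n(\sum_ha_h)^2\lesssim n^{1/4}$. As $A\gtrsim1/\sqrt{\log n}$, inequality \eqref{width} gives $n\cR_0^{\rm or}(X)\gtrsim\sqrt{n\log n}$.

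(ii) We start with one coordinate. Let $\rho_t(\theta)$ be the quadratic risk of soft thresholding at level $t$ for the observation $\theta+\xi_1$, and let $Q=Q(t)=\Prob(|\xi_1|>t)$. Differentiation gives the classical identity $\rho_t'(\theta)=2\theta\,\Prob(|\theta+\xi_1|\le t)$ \cite{DJ}. The probability is largest at $\theta=0$, so $\rho_t(\theta)\le\rho_t(0)+(1-Q)\theta^2$. Since $Q(t+s)\le e^{-ts}Q(t)$, we also have $\rho_t(0)\le2Q/t^2$. Therefore, for $|\gamma|\le x$ and all $\theta$,
$$
\rho_t(\theta)-(\theta-\gamma)^2\le\frac{2Q}{t^2}-Q\theta^2+2x|\theta|\le\frac{2Q}{t^2}+\frac{x^2}Q .
$$
If $x\le Q(1)$, let $t(x)\ge1$ solve $Q(t)=xt$. The bound then equals $3x/t(x)$. Since $Q(t)/t\ge e^{-Ct^2}$ for $t\ge1$, we have $t(x)\ge c\sqrt{\log(e+1/x)}$. If $x>Q(1)$, let $t(x)=1$, for which $\rho_1\le4$. In both cases,
\begin{equation}\label{scalar}
\rho_{t(x)}(\theta)-(\theta-\gamma)^2\le C\min\Big\{1,\frac x{\sqrt{\log(e+1/x)}}\Big\}.
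\end{equation}

Let the columns of $X$ be the normalized constant vector and the vectors $e_{h,l}/t(Lx_h)$, and let $\lambda=1/n$. The Lasso then soft-thresholds the constant coefficient at level one, and the Haar coefficients of scale $h$ at level $t(Lx_h)$. Every $g\in\cH$ satisfies $|\ip g{e_{h,l}}|\le Lx_h$. Summing \eqref{scalar} over the basis gives
$$
\cR_0(X\hat\beta_\lambda)\lesssim\frac1n+\sum_{h>H}\frac1h+n^{-\alpha}\sum_{h\le H}\frac{h^{\alpha-1/2}}{\sqrt{1+\log(H/h)}} .
$$
The first two terms are $O(r_n)$. The last term is $O(r_n)$ if $\alpha>1/2$, and $O(\sqrt{(\log n)/n})$ if $\alpha=1/2$. If $\alpha<1/2$, the scales $h\le\sqrt H$ contribute $O(n^{-\alpha}/\sqrt{\log n})$, and all other terms are smaller by a power of $n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lin}]
Multiply the Haar coefficients of $y$ at each scale $h\le H$ by $x_h^{2/3}$, and leave the other coefficients unchanged. An unchanged coefficient has risk one. For $w\in(0,1]$ and all $\theta,\gamma$,
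$$
\E\{w(\theta+\xi_1)-\theta\}^2-(\theta-\gamma)^2\le w^2-w\theta^2+2\theta\gamma\le w^2+\gamma^2/w .
$$
With $w=x_h^{2/3}$ and $|\gamma|\le Lx_h$, this is at most $(1+L^2)x_h^{4/3}$. Summing over the basis, we find
$$
\cR_0(\hat f)\lesssim r_n+n^{-4\alpha/3}\sum_{h\le H}h^{(4\alpha-1)/3}.
$$
The second term is $O(r_n)$ if $\alpha>1/4$, and $O(n^{-4\alpha/3}\log n)$ otherwise.
\end{proof}

\end{document}
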